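# Superadditivity and excess risk are the only relative-risk criteria of two-factor interference that survive a stochastic mediator

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Superadditivity and excess risk, the standard criteria of mechanistic interaction, are usually justified by treating the outcome as a deterministic function of its causes. We characterize them without determinism or potential outcomes. A criterion declares certain 2 × 2 tables of risks to be null. We require the null set to be closed, to respect relabelling of the factors, and to extend deterministic non-interference. We also require stability under one binary stochastic mediator: if all direct effects of groups of parents are null, so is the total effect. Exactly two such criteria depend only on relative risks, and the same two are the only ones stable under pooling of strata. Their null sets are the monotone tables without superadditivity and the monotone tables without excess risk. Any other criterion meeting our requirements lies between one of these and its analogue on the cumulative hazard scale. We also prove a sharp bound for acyclic diagrams with stochastically monotone, real-valued mediators. If the relative excess risk due to interaction is at most $\rho_V\le1$ at each node $V$ where disjoint pathways from the two factors meet, then for the total effect it is at most $1-\prod_V(1-\rho_V)$.

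*Keywords*: Causal inference; Direct effects; Directed acyclic graphs; Excess risk; Mechanistic interaction; Stochastic mediator; Superadditivity.

## 1. INTRODUCTION

Consider two binary factors, $A$ and $B$, that raise the risk of an event $Y=1$, and let $t_{ab}$ be the risk when they are set to $(a,b)$. Evidence that they take part in a common mechanism is usually sought in one of two inequalities:

$$\text{Excess risk:}\quad t_{11}-t_{10}-t_{01}>0, \tag{1.1}$$

$$\text{Superadditivity:}\quad \Delta(t):=t_{11}-t_{10}-t_{01}+t_{00}>0. \tag{1.2}$$

In terms of the relative excess risk due to interaction, $\mathrm{RERI}=\Delta(t)/t_{00}$, these read $\mathrm{RERI}>1$ and $\mathrm{RERI}>0$.

The usual justification counts deterministic response types (Rothman, 1976; Greenland and Poole, 1988; VanderWeele and Robins, 2008; VanderWeele and Richardson, 2012). Berzuini and Dawid (2013) examined the determinism on which it rests. They concluded that, once a mediator responds stochastically to $A$ and $B$, the argument no longer supports an analysis of total effects.

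Stochastic formulations have been given by VanderWeele and Robins (2012), Ramsahai (2013) and Berzuini and Dawid (2016). The last of these defines interaction as departure from a generalized noisy-OR model, and covers total, direct and path-specific effects. Each formulation adopts a model of no interaction and deduces tests from it. An old objection therefore remains (Thompson, 1991; Clayton, 2009): another model, or another scale, would give other tests. What distinguishes (1.1) and (1.2)?

We show that the stochastic mediator answers this question. If a criterion is about mechanism, a system whose parts all pass it should also pass it as a whole. Otherwise interaction could be created merely by leaving a variable out of the description. We impose this requirement for a single binary mediator, on an arbitrary set of 2 × 2 tables, together with three elementary conditions. No scale, functional form or monotonicity is assumed. Theorem 3.1 shows that, among criteria based on relative risks, only (1.1) and (1.2) remain, and that the null tables must be monotone.

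Theorems 4.1 and 4.2 then give a sharp quantitative relation between direct and total effects in stochastically monotone acyclic diagrams. It shows what a total-effect test establishes when the mediators are stochastic and unobserved.

The closest mathematical work concerns diffusion in networks of binary variables. Mossel and Roch (2010), settling a conjecture of Kempe *and others* (2003), proved that monotone submodularity passes from the individual nodes to the network. In our terms, absence of superadditivity is stable under binary mediators. Chen *and others* (2018) and Chen (2026) treat higher-order versions. These papers show that a given property is inherited, whereas we ask which properties can be. The question is a stochastic relative of Post's (1941) classification of closed classes of Boolean functions. Our proofs borrow the idea of coupling four regimes from Mossel and Roch, and that of averaging replicated noisy components from von Neumann (1956). Schoenebeck and Tao (2017) amplify particular non-submodular mechanisms to prove computational hardness.

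## 2. MAIN EXAMPLE

In the reduced determinism model of Berzuini and Dawid (2013, Figure 1(b)), a genetic variant $A$ and physical inactivity $B$ affect infarction $Y$, both directly and through body mass $W$. With the background variables held fixed, the diagram is

$$(A,B)\to W,\qquad (A,B,W)\to Y. \tag{2.1}$$

For now let $W$ be binary. Write $p(a,b)$ for the probability of $W=1$ and $h(a,b,w)$ for that of $Y=1$, given their parents. The total effect is

$$t_{ab}=\{1-p(a,b)\}\,h(a,b,0)+p(a,b)\,h(a,b,1). \tag{2.2}$$

An investigator who finds (1.2) too liberal and (1.1) too severe might declare interaction when $\mathrm{RERI}>1/2$. Table 1 shows what goes wrong.

**Table 1.** *Two mechanisms with RERI at most 1/2 whose total effect has RERI 3/4*

| $(a,b)$ | $(0,0)$ | $(1,0)$ | $(0,1)$ | $(1,1)$ |
|---|---|---|---|---|
| $p(a,b)$ | 2/3 | 2/3 | 2/3 | 1 |
| $h(a,b,0)$ | 0 | 1/3 | 1/3 | 2/3 |
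| $h(a,b,1)$ | 2/3 | 2/3 | 2/3 | 1 |
| $t_{ab}$ | 4/9 | 5/9 | 5/9 | 1 |

By this rule $A$ and $B$ do not interact in producing $W$. Nor do any two parents of $Y$, or any two disjoint groups of them, at any fixed values of the rest. Yet the rule reports interaction between the total effects. We shall determine which rules avoid this defect.

## 3. COHERENT CRITERIA OF INTERFERENCE

A *table* is a non-negative function $t$ of $(a,b)\in\{0,1\}^2$. It is *monotone* if it is non-decreasing in each argument. We write $\vee$ and $\wedge$ for maximum and minimum, taken coordinatewise for vectors, and we name tables by their formulae. The monotone tables with entries 0 and 1 are

$$0,\quad 1,\quad a,\quad b,\quad a\vee b,\quad ab.$$

Of these, only $ab$ exhibits interference in the sense of Berzuini and Dawid (2013, Definition 3.1): one factor can force $Y=0$ in a context where the other would otherwise matter.

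A *mechanism* is a function $r:\{0,1\}^m\to[0,1]$, giving the probability that a binary variable equals 1 for each configuration of its parents. The *tables of* $r$ are obtained by replacing each argument by one of $0,1,a,b$. They describe the direct effects of two disjoint, possibly empty, groups of parents, controlling for the others.

A *criterion* is a set $\mathcal N\subseteq[0,1]^4$, whose members are the tables accepted as null. A mechanism is *null* if all its tables belong to $\mathcal N$.

**DEFINITION 3.1 (Coherence)** A criterion $\mathcal N$ is *coherent* if the following hold.

1. (*Relabelling*) Each $t\in\mathcal N$, regarded as a mechanism with two parents, is null.
2. (*Agreement*) $\mathcal N$ contains $a\vee b$ and every monotone table of risks that depends on at most one factor. It does not contain $ab$.
3. (*Closure*) $\mathcal N$ is a closed set.
4. (*Mediation*) If $p$ and $h$ are null mechanisms, then the table (2.2) belongs to $\mathcal N$.

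For monotone tables, given (2), condition (1) just says that the two factors may be interchanged. Deterministic interference between binary factors has this symmetry. Condition (2) fixes the criterion on the monotone deterministic tables, and says that a factor with no effect does not interact. Condition (3) is natural because no test based on a sample of fixed size can separate a set of tables from its closure. Condition (4) excludes the defect of § 2.

For $\rho\ge0$ put

$$\mathcal K_\rho=\{t:\ t\text{ is a monotone table and }\Delta(t)\le\rho\,t_{00}\}.$$

This expresses "RERI at most $\rho$" without requiring $t_{00}>0$. The null sets for superadditivity and excess risk are

$$\mathcal S=\mathcal K_0\cap[0,1]^4,\qquad \mathcal E=\mathcal K_1\cap[0,1]^4.$$

Their analogues on the scale of the cumulative hazard $-\log(1-t)$ are

$$\mathcal S^\circ=\{t\in[0,1]^4\text{ monotone}:\ (1-t_{11})(1-t_{00})\ge(1-t_{10})(1-t_{01})\},$$

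$$\mathcal E^\circ=\{t\in[0,1]^4\text{ monotone}:\ 1-t_{11}\ge(1-t_{10})(1-t_{01})\}.$$

Here $\mathcal S^\circ$ is the interval null hypothesis of Berzuini and Dawid (2016). The set $\mathcal E^\circ$ says that the joint risk does not exceed the independent action value of Bliss (1939), uncorrected for background risk.

Call $\mathcal N$ a *relative-risk criterion* if $t\in\mathcal N$ implies $ct\in\mathcal N$ whenever $c>0$ and $ct\in[0,1]^4$. Only such criteria can be applied when the data identify nothing beyond ratios of risks. Call $\mathcal N$ *stable under pooling* if it is convex, so that averaging null tables over an unobserved context gives a null table.

**THEOREM 3.1**

(i) *The criteria $\mathcal S^\circ$, $\mathcal S$, $\mathcal E^\circ$ and $\mathcal E$ are coherent.*

(ii) *Every coherent criterion $\mathcal N$ satisfies exactly one of*

$$\mathcal S^\circ\subseteq\mathcal N\subseteq\mathcal S,\qquad \mathcal E^\circ\subseteq\mathcal N\subseteq\mathcal E.$$

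(iii) *The only coherent relative-risk criteria are $\mathcal S$ and $\mathcal E$. They are also the only coherent criteria that are stable under pooling.*

Proofs are given in the supplementary material below. The substance of the theorem lies in (ii) and (iii). The coherence of $\mathcal S$ is essentially an acyclic case of the theorem of Mossel and Roch (2010), and a similar coupling handles $\mathcal E$. That of $\mathcal S^\circ$ is akin to the percolation inequality of van den Berg and Kahn (2001).

The theorem has three immediate consequences.

* A rule based on any function of the three relative risks, such as the attributable proportion or the synergy index, is incoherent unless its null set is $\mathcal S$ or $\mathcal E$. In particular, 0 and 1 are the only coherent thresholds for RERI.
* Every coherent criterion rejects excess risk. The most sensitive coherent criterion, meaning the one with the smallest null set, is that of Berzuini and Dawid (2016).
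* No coherent criterion accepts a table with a protective effect, however weak. Hence none is invariant under reversing the coding of a factor.

The use of groups of parents matters for $\mathcal E$. The mechanism $h=2^{a+b+w}/8$ shows no excess risk between two single parents, but it does between the group $(A,W)$ and $B$. For $\mathcal S$, single parents suffice, because the contrast $\Delta$ between two groups is a telescoping sum of contrasts between their members.

## 4. ASSUMPTIONS AND TESTING

We now allow any finite number of mediators, which may be continuous and unobserved. Let $U$ denote the context, that is, the relevant variables unaffected by $A$ and $B$.

**CONDITION 4.1 (Structural conditions)**

1. There is a finite directed acyclic graph whose only parentless nodes are $A$ and $B$, and in which every node other than $Y$ is an ancestor of $Y$. Each node takes values in a closed subset of the real line, and $Y$ is binary.
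2. Given $U$ and an intervention on $(A,B)$, the distribution of the remaining nodes factorizes according to this graph.
3. For each node $V\ne A,B$, each threshold $s$ and each context $u$, the function
$$x\mapsto P\{V\ge s\mid \mathrm{pa}(V)=x,\ U=u\} \tag{4.1}$$
is non-decreasing.

A *direct-effect table* of $V$ is obtained from (4.1), for some $s$ and $u$, by letting one group of parents move from lower to higher values with $a$, letting a disjoint group do so with $b$, and fixing the rest. Call $V$ a *junction* if there are directed paths from $A$ to $V$ and from $B$ to $V$ that have only $V$ in common.

Let $\sigma_{AB}$ indicate whether $(A,B)$ is observed or set by intervention (Dawid, 2002). Our causal conditions follow those of Berzuini and Dawid (2013, 2016).

**CONDITION 4.2 (Causal conditions)** For some observed part $C$ of the context $U$:

1. $Y\perp\!\!\!\perp\sigma_{AB}\mid(A,B,U)$;
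2. $U\perp\!\!\!\perp(A,B,\sigma_{AB})\mid C$;
3. either $A$ and $B$ are both binary, or $A\perp\!\!\!\perp B\mid(C,\sigma_{AB})$.

Let $\alpha$ and $\beta$ indicate that $A$ and $B$ exceed arbitrarily chosen cut-offs. In a stratum $C=c$ where all four combinations have positive probability, the observational table is $R_{ij}=P(Y=1\mid\alpha=i,\beta=j,C=c)$.

**THEOREM 4.1** *Assume Conditions 4.1 and 4.2.*

(i) *Suppose that, for each junction $V$, all direct-effect tables of $V$ lie in $\mathcal K_{\rho_V}$, where $0\le\rho_V\le1$. Then $R\in\mathcal K_\rho$, where*

$$1-\rho=\prod_{\text{junctions }V}(1-\rho_V). \tag{4.2}$$

(ii) *If $R$ shows excess risk, then so does a direct-effect table of some junction.*

(iii) *If $R$ is superadditive, then some junction has a superadditive direct-effect table in which just two parents are varied. These parents can be chosen as the ends of two disjoint directed paths, possibly of length zero, one from $A$ and one from $B$.*

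Nodes other than junctions may interact arbitrarily strongly without affecting (4.2). On the other hand, no junction can be left out. With binary variables, any junction can be made the sole source of the total effect $ab$: let it be the product of two parents that copy $A$ and $B$, and copy its value along a path to $Y$.

### 4.1 *How far interaction can accumulate*

**THEOREM 4.2**

(i) *For any $\rho_1,\dots,\rho_k\in[0,1]$ there is a diagram of binary variables with $k$ junctions, the $j$th having all its tables in $\mathcal K_{\rho_j}$, whose total effect has RERI exactly $1-\prod_j(1-\rho_j)$.*

(ii) *For any $\rho>1$, diagrams of binary variables whose mechanisms have all their tables in $\mathcal K_\rho$ produce total effects with arbitrarily large RERI, and total effects arbitrarily close to $ab$.*

Suppose, then, that all mechanisms are monotone with RERI at most $\rho$. Over all diagrams, the supremum of the total-effect RERI is 0 if $\rho=0$, is 1 if $0<\rho\le1$, and is infinite if $\rho>1$. Formula (4.2) explains the two special thresholds: they are the solutions of $(1-\rho)^2=1-\rho$.

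## 5. ILLUSTRATIVE STUDY

Return to (2.1), with body mass $W$ continuous and stochastic, and with $Y$ a deterministic function of its parents and the context. Assume Conditions 4.1 and 4.2. The junctions are $W$ and $Y$.

By Theorem 4.1(iii), a superadditive total effect implies at least one of two things. Either, in some context, genotype and inactivity are superadditive for the event that body mass reaches some level. Or, in some context, two of $A$, $B$ and $W$ interfere in the deterministic sense in producing infarction. Body mass need not be measured for this inference. Unobserved components of the context may influence both $W$ and $Y$, which the direct-effect analysis of Berzuini and Dawid (2013) had to exclude.

Those authors estimated the total-effect RERI as 0.338, with 95% confidence interval $(-0.4,\,1.3)$, so their data do not establish superadditivity. If the true value were 0.338, then (4.2) would rule out all direct effects having RERI at most 0.18, since $1-(1-0.18)^2<0.338$.

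## 6. DISCUSSION

Inequalities (1.1) and (1.2) were found by reasoning about deterministic individuals. Theorem 3.1 recovers them, among relative-risk criteria on 2 × 2 tables, from a requirement stated wholly in terms of interventional distributions. Deterministic tables enter only as boundary cases. An analyst who rejects determinism, but wants the verdict on a system to be consistent with the verdicts on its parts, is led to the same two tests.

The results have limits. Incoherence of a rule does not invalidate it as a sufficient condition for some other hypothesis. For example, VanderWeele's (2010) condition $\mathrm{RERI}>2$ retains its meaning in terms of potential outcomes. Criteria based on larger tables are not classified here, and the hierarchy of Chen *and others* (2018) shows that further stable classes exist among them. For the same reason we have not treated the direction of interference, which needs a factor with more than two levels. Finally, Theorem 4.1 shows that some junction interacts. When there are several junctions, it does not identify which.

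## SUPPLEMENTARY MATERIAL

### S.1 *Integrating out one mediator*

For $\theta\in[0,1]$, let $\mathcal H(\theta)$ be the class of bounded, measurable, non-negative, non-decreasing functions $h$, on a product of closed subsets of the line, such that

$$h(z\vee z')+\theta\,h(z\wedge z')\le h(z)+h(z')\quad\text{for all }z,z'. \tag{S.1}$$

The entries of a table of $h$ are its values at $z\wedge z'$, $z$, $z'$ and $z\vee z'$ for some pair $z,z'$, and every pair arises in this way. So membership of $\mathcal H(1-\rho)$ means that all tables of $h$ lie in $\mathcal K_\rho$. The *tail* of a finite measure $\mu$ on the line is $s\mapsto\mu[s,\infty)$.

**LEMMA S.1** *Let $F_1,F_2,F_3$ be tails of probability measures, and $F_0$ the tail of a measure of mass at most 1. Suppose $F_0\le F_1\wedge F_2$ and $F_0+F_3\le F_1+F_2$. Then there are random variables $W_1,W_2$, with tails $F_1,F_2$, such that $W_1\wedge W_2$ has tail at least $F_0$ and $W_1\vee W_2$ has tail at least $F_3$.*

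*Proof.* Put

$$G=F_1+F_2,\qquad H(s)=1\wedge\inf_{r\le s}\{G(r)-F_0(r)\},\qquad L=G-H.$$

Then $H$ is non-increasing, and $H$ and $L$ are left-continuous. For $r\le s$ and $i=1,2,3$ we have $G(r)-F_0(r)\ge F_i(r)\ge F_i(s)$. Hence

$$H\ge F_1\vee F_2\vee F_3,\qquad F_0\le L\le F_1\wedge F_2.$$

For $s<r\le s'$,

$$G(r)-F_0(r)\ge G(s')-F_0(s)\ge H(s)-\{G(s)-G(s')\}.$$

Thus $H(s)-H(s')\le G(s)-G(s')$, so $L$ is non-increasing. Both $H$ and $L$ tend to 1 at $-\infty$ and to 0 at $+\infty$.

Let $\mu_1,\mu_2,\mu_-,\mu_+$ be the probability measures with tails $F_1,F_2,L,H$. Write the Jordan decomposition

$$\mu_1-\mu_-=\mu_+-\mu_2=\nu_+-\nu_-.$$

Then $\nu_+\le\mu_+$ and $\nu_-\le\mu_-$. The measures $\nu_+$ and $\nu_-$ have equal mass, and their tails differ by $F_1-L\ge0$. Matching quantiles gives a measure on $\{w_1\ge w_2\}$ with marginals $(\nu_+,\nu_-)$. Likewise $\mu_+-\nu_+$ and $\mu_--\nu_-$ have equal mass, and their tails differ by $H-F_1\ge0$. So there is a measure on $\{w_1\le w_2\}$ with marginals $(\mu_--\nu_-,\ \mu_+-\nu_+)$.

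The sum of these two measures has marginals $(\mu_1,\mu_2)$. Under it, the maximum has law $\mu_+$ and the minimum has law $\mu_-$. ∎

**LEMMA S.2** *Suppose $h(x,w)$ belongs to $\mathcal H(\theta)$, and $x\mapsto P(W\ge s\mid x)$ belongs to $\mathcal H(\phi)$ for every $s$. Then $g(x)=E\{h(x,W)\mid x\}$ belongs to $\mathcal H(\theta\phi)$.*

*Proof.* The function $g$ is non-decreasing because $h$ is non-decreasing and $W$ is stochastically non-decreasing in $x$. Fix $x_1,x_2$, and put $x_0=x_1\wedge x_2$ and $x_3=x_1\vee x_2$. Apply Lemma S.1 with $F_i(s)=P(W\ge s\mid x_i)$ for $i=1,2,3$, and $F_0(s)=\phi P(W\ge s\mid x_0)$. By (S.1),

$$h(x_1,W_1)+h(x_2,W_2)\ge h(x_3,W_1\vee W_2)+\theta\,h(x_0,W_1\wedge W_2).$$

An inequality between tails passes to integrals of non-negative, non-decreasing functions. Taking expectations therefore gives $g(x_1)+g(x_2)\ge g(x_3)+\theta\phi\,g(x_0)$. ∎

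### S.2 *Proof of Theorem 3.1(i)*

Conditions (1)–(3) of Definition 3.1 are immediate for all four sets, and (2.2) is monotone whenever $p$ and $h$ are. For $\mathcal S$ and $\mathcal E$, condition (4) is Lemma S.2 with $\theta=\phi=1$ and $\theta=\phi=0$, respectively. For the other two sets put $g=1-h$, which is non-increasing.

*The set $\mathcal E^\circ$.* Here $g(z\vee z')\ge g(z)g(z')$. Let $W_1,W_2$ be independent Bernoulli variables with means $p(1,0)$ and $p(0,1)$. Since $p\in\mathcal E^\circ$, we have $P(W_1\vee W_2=1)\ge p(1,1)$. Hence

$$1-t_{11}\ge E\,g(1,1,W_1\vee W_2)\ge E\,g(1,0,W_1)\;E\,g(0,1,W_2)=(1-t_{10})(1-t_{01}).$$

*The set $\mathcal S^\circ$.* Here $g$ is log-supermodular, that is, $g(z)g(z')\le g(z\vee z')g(z\wedge z')$. Let $d$ be one of the functions $1,a,b,a\vee b$, and put $T(a,b,w)=(a,b,w\vee d(a,b))$. For $q\in[0,1]$, the function

$$q\,g+(1-q)\,g\circ T \tag{S.2}$$

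is non-increasing. We claim that it is also log-supermodular.

Fix $z,z'$. For $n=0,1$, let $e_n,f_n,u_n,v_n$ be the values of $g\circ T^n$ at $z,\ z',\ z\vee z',\ z\wedge z'$. The map $T$ preserves joins, and $T(z\wedge z')\le Tz\wedge Tz'$. So $e_nf_n\le u_nv_n$.

If $d$ vanishes at $z$, then $e_n$ and $v_n$ do not depend on $n$, and averaging over $n$ proves the claim. The same argument applies if $d$ vanishes at $z'$. Otherwise $Tz\vee z'=T(z\vee z')$ and $Tz\wedge z'\ge z\wedge z'$. This gives $e_1f_0\le u_1v_0$, and symmetrically $e_0f_1\le u_1v_0$.

The two-point case of the four functions theorem (Ahlswede and Daykin, 1978) states that non-negative numbers with $e_mf_n\le u_{m\vee n}v_{m\wedge n}$ for all $m,n\in\{0,1\}$ satisfy $(e_0+e_1)(f_0+f_1)\le(u_0+u_1)(v_0+v_1)$. Multiplying the terms with index 0 by $q$, and those with index 1 by $1-q$, preserves its hypothesis. This proves the claim.

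Now $\pi=1-p$ factorizes as $q_0\,q_1^{\,a}q_2^{\,b}q_3^{\,a\vee b}$, with all $q_i\in[0,1]$ and $0^0=1$. If $\pi_{11}>0$, take

$$q_0=\pi_{00},\quad q_1=\frac{\pi_{11}}{\pi_{01}},\quad q_2=\frac{\pi_{11}}{\pi_{10}},\quad q_3=\frac{\pi_{10}\pi_{01}}{\pi_{00}\pi_{11}}.$$

If $\pi_{11}=0$, then one of $\pi_{10},\pi_{01}$ vanishes, say $\pi_{10}$. Take $q_0=\pi_{00}$, $q_1=0$, $q_3=1$, and $q_2$ such that $q_0q_2=\pi_{01}$.

Apply (S.2) four times, with $(d,q)=(1,q_0),\ (a,q_1),\ (b,q_2),\ (a\vee b,q_3)$, and then set $w=0$. The result is $\pi\,g(a,b,0)+(1-\pi)\,g(a,b,1)=1-t$. Hence $t\in\mathcal S^\circ$. ∎

### S.3 *The cone of a coherent criterion*

In this section and the next, $\mathcal N$ is coherent.

**LEMMA S.3** *In any finite acyclic diagram of binary variables with inputs $A,B$, if all mechanisms are null, then the total effect lies in $\mathcal N$.*

*Proof.* Null mechanisms remain null when arguments are fixed, identified, or added as dummies. Order the mediators $W_1,\dots,W_n$ so that parents come first. Let $h_j$ be the probability of $Y=1$ when $(A,B,W_1,\dots,W_j)$ are set to given values, and let $r_j$ be the mechanism of $W_j$. Then $h_n$ is null, and

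$$h_{j-1}(x)=\{1-r_j(x)\}\,h_j(x,0)+r_j(x)\,h_j(x,1).$$

Suppose $h_j$ is null. Replacing each coordinate of $x$ by one of $0,1,a,b$ turns the right side into (2.2), with null $p$ and $h$. So $h_{j-1}$ is null. By induction, $h_0\in\mathcal N$. ∎

Define, with the exponential taken entrywise,

$$\mathcal K=\{t\in[0,\infty)^4:\ 1-e^{-\lambda t}\in\mathcal N\ \text{ for all }\lambda>0\}.$$

**LEMMA S.4** *$\mathcal K$ is a closed convex cone. It is closed under substitution of $0,1,a,b$ for the two arguments. It contains $\mathcal N$ and $\mathcal K_0$, and it does not contain $ab$.*

*Proof.* By its definition $\mathcal K$ is a cone. Conditions (3) and (1) give closedness and closure under substitution.

By condition (2), the maximum of any number of parents is a null mechanism, and so is $w\mapsto cw$ for $c\in[0,1]$. If $t,t'\in\mathcal K$, the maximum of two independent mediators with mechanisms $1-e^{-\lambda t}$ and $1-e^{-\lambda t'}$ has table $1-e^{-\lambda(t+t')}$. So $t+t'\in\mathcal K$ by Lemma S.3.

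If $t\in\mathcal N$, take $n\ge\lambda$ independent mediators with mechanism $t$, pass each through $w\mapsto\lambda w/n$, and take the maximum. This shows that $1-(1-\lambda t/n)^n\in\mathcal N$. Letting $n\to\infty$ gives $t\in\mathcal K$.

Every $t\in\mathcal K_0$ has the following representation, with non-negative coefficients:

$$t=t_{00}+(t_{11}-t_{01})\,a+(t_{11}-t_{10})\,b+\{-\Delta(t)\}\,(a\vee b). \tag{S.3}$$

Thus $\mathcal K_0\subseteq\mathcal K$. Finally, $ab\in\mathcal K$ would give $ab\in\mathcal N$ on letting $\lambda\to\infty$. ∎

Let $F:\{0,1\}^2\times[0,\infty)\to[0,\infty)$. Its *linear tables* are the tables

$$F(x,\,y,\,z_0+\xi a+\eta b),\qquad x,y\in\{0,1,a,b\},\quad z_0,\xi,\eta\ge0.$$

Call $F$ *admissible* if all its linear tables lie in $\mathcal K$. Admissibility concerns only additive tables in the last argument. The next lemma, which drives the classification, lets us insert any member of $\mathcal K$ there.

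**LEMMA S.5** *Let $F$ be admissible and let $t\in\mathcal K$. Suppose that $F(a,b,\cdot)$ is continuous at $t_{ab}$ for each $(a,b)$. Then the table $F(a,b,t_{ab})$ lies in $\mathcal K$.*

*Proof.* Take $n^2$ independent mediators $W_i$, each with the null mechanism $1-e^{-t/n}$, and put $Z_n=n^{-1}\sum_iW_i$. In regime $(a,b)$, the variable $Z_n$ has mean $n(1-e^{-t_{ab}/n})$ and variance at most $t_{ab}/n$. So it tends to $t_{ab}$ in probability.

Fix $\lambda>0$. Give $Y$ the parents $A$, $B$ and all the $W_i$, with mechanism $1-\exp\{-\lambda F(A,B,Z_n)\}$. Replacing each $W_i$ by one of $0,1,a,b$ turns $Z_n$ into an expression $z_0+\xi a+\eta b$. Hence this mechanism is null. By Lemma S.3 the total effect lies in $\mathcal N$. By bounded convergence it tends to $1-\exp\{-\lambda F(a,b,t_{ab})\}$, which therefore also lies in $\mathcal N$. ∎

The last lemma does not involve $\mathcal N$.

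**LEMMA S.6** *All linear tables of each of the following functions lie in $\mathcal K_\rho$:*

$$F_\rho(x,y,z)=(1-\rho)z+\rho\max\{z\wedge1,\ x+y\}\qquad(0\le\rho\le1),$$

$$G_\rho(z)=1+(z-\rho)_+\qquad(\rho>1).$$

*Proof.* Both functions are non-decreasing.

A linear table of $F_\rho$ has contrast $\rho\,\Delta(g)$, where $g$ is the corresponding table of $\max\{z\wedge1,\,x+y\}$. Its entry at $(0,0)$ is at least $z_0\wedge1$. So it suffices to show that $\Delta(g)\le z_0\wedge1$. There are four cases.

* If $x$ or $y$ is the constant 1, then $g=x+y$ and $\Delta(g)=0$.
* If $x=y=0$, then $\Delta(g)\le0$ by concavity of $z\wedge1$.
* If $x+y$ is $a$ or $2a$, then $g_{11}=g_{10}$, so $\Delta(g)=g_{00}-g_{01}\le0$. The same holds for $b$ or $2b$ by symmetry.
* If $x+y=a+b$, then $(g_{00},g_{10},g_{01},g_{11})=(z_0\wedge1,1,1,2)$, so $\Delta(g)=z_0\wedge1$.

Next, $G_\rho(z)=1+z-(z\wedge\rho)$. A monotone table with entries in $[0,\rho]$ has contrast at least $-\rho$. So a linear table of $G_\rho$ has contrast at most $\rho$, and its entries are at least 1. ∎

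### S.4 *Proof of Theorem 3.1(ii) and (iii)*

We first show that $\mathcal K$ is $\mathcal K_0$ or $\mathcal K_1$. Every table can be written as

$$t=t_{00}+(t_{10}-t_{00})\,a+(t_{01}-t_{00})\,b+\Delta(t)\,ab. \tag{S.4}$$

By (S.4) and Lemma S.4, $1+\rho\,ab\in\mathcal K$ implies $\mathcal K_\rho\subseteq\mathcal K$. From now on let

$$\rho=\sup\{\rho'\ge0:\ 1+\rho'ab\in\mathcal K\}.$$

Since $\mathcal K$ is a closed cone not containing $ab$, this supremum is finite and attained. Thus $\mathcal K_\rho\subseteq\mathcal K$.

*Step 1: $\rho$ is 0 or 1.* If $\rho>1$, then $G_\rho$ is admissible. Applying it, by Lemma S.5, to $\rho(1+\rho\,ab)$ gives $1+\rho^2ab\in\mathcal K$. If $0<\rho<1$, then $F_\rho$ is admissible. Applying it to $1+\rho\,ab$ gives $1+(2\rho-\rho^2)ab\in\mathcal K$. Each conclusion contradicts the definition of $\rho$.

*Step 2: if $\mathcal K$ contains a monotone superadditive table, then $\rho=1$.* Add non-negative multiples of $1$, $a$ and $b$ to such a table, and rescale. This gives $1+a+b+\kappa\,ab\in\mathcal K$ for some $\kappa>0$. By (S.4), $\mathcal K$ then contains every monotone table satisfying

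$$\Delta(t)\le\kappa\min\{t_{00},\ t_{10}-t_{00},\ t_{01}-t_{00}\}. \tag{S.5}$$

For $j=1,2,\dots$ put

$$H_j(z)=1+z+\kappa\{(z-j)_+\wedge1\}.$$

The function in braces is non-decreasing, has Lipschitz constant 1, and takes values in $[0,1]$. So a linear table of $H_j$ has contrast at most $\kappa\min\{1,\xi,\eta\}$. For this table, the three quantities in the minimum in (S.5) are at least $1$, $\xi$ and $\eta$. Hence $H_j$ is admissible.

Put $t^{(j)}=a+b+(j-1)(1+\kappa\,ab)$. Its first three entries are $j-1,\ j,\ j$, and its fourth is at least $j+1$. Therefore $H_j(t^{(j)})=t^{(j+1)}$. Since $t^{(1)}=a+b\in\mathcal K$, Lemma S.5 places every $t^{(j)}$ in $\mathcal K$. As $t^{(j)}/j\to1+\kappa\,ab$, we get $\rho\ge\kappa>0$. By Step 1, $\rho=1$.

*Step 3: no monotone table in $\mathcal K$ shows excess risk.* Suppose that one does. It is superadditive, so $\mathcal K_1\subseteq\mathcal K$ by Step 2. Adding its transpose and rescaling gives $t\in\mathcal K$ with

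$$t_{00}\le t_{10}=t_{01}<1,\qquad t_{11}>2.$$

Let $F(z)=1+\mathbf 1(z>1)+\mathbf 1(z>2)$, and let $f$ be a linear table of $F$. Then $f$ is monotone and $f_{10}+f_{01}\ge2$. If $f_{11}=3$, then $z_0+\xi+\eta>2$, so $z_0+\xi>1$ or $z_0+\eta>1$, and hence $f_{10}+f_{01}\ge3$. Thus $f\in\mathcal K_1$, and $F$ is admissible. It is continuous at the entries of $t$. Lemma S.5 gives $1+2ab\in\mathcal K$, contradicting Step 1.

*Step 4: every table in $\mathcal K$ is monotone.* Suppose not. Substitution and rescaling give $m+1-a\in\mathcal K$ for some $m\ge0$. Use condition (4) with $W=A\vee B$ and the null mechanism $1-\exp\{-\lambda(m+1-w)\}$ for $Y$. This shows that $m+1-(a\vee b)\in\mathcal K$. Adding $a+b$ gives $m+1+ab\in\mathcal K$, so $\rho=1$. In particular, $\mathcal K$ contains every monotone table with entries in $\{1,2\}$.

We next remove the word "monotone" from this statement. The table $t=2m+2-a-b$ lies in $\mathcal K$. Given $D\subseteq\{0,1\}^2$, let $F(x,y,z)=2$ if

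$$x\ge i,\quad y\ge j,\quad z>t_{ij}-\tfrac12\qquad\text{for some }(i,j)\in D,$$

and let $F(x,y,z)=1$ otherwise. This $F$ is non-decreasing with values in $\{1,2\}$, so it is admissible. It is continuous in $z$ at the entries of $t$. At the point $(a,b,t_{ab})$, the three inequalities hold exactly when $(i,j)=(a,b)$. By Lemma S.5, $1+\mathbf 1_D\in\mathcal K$. So all tables with entries in $\{1,2\}$ lie in $\mathcal K$.

Now consider

$$\tilde F(x,y,z)=1+xy+\mathbf 1(z<2m+\tfrac12).$$

A linear table of $\tilde F$ has the form $1+xy+g$, where $g$ is a non-increasing table of zeros and ones, and $xy$ is one of $0,1,a,b,ab$.

* If $xy\ne ab$, the table is the sum of $1+g\in\mathcal K$ and $xy\in\mathcal K$.
* If $xy=ab$ and $g_{11}=0$, its entries lie in $\{1,2\}$.
* If $xy=ab$ and $g_{11}=1$, then $g\equiv1$ and the table is $2+ab\in\mathcal K_1$.

So $\tilde F$ is admissible, and it is continuous in $z$ at the entries of $t$. Applying it to $t$ gives $1+2ab\in\mathcal K$, contradicting Step 1.

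*Proof of (ii).* If $\mathcal K$ contains no superadditive table, then $\mathcal K=\mathcal K_0$ by Step 4. Otherwise $\mathcal K=\mathcal K_1$ by Steps 2–4. The upper bounds now follow from $\mathcal N\subseteq\mathcal K$.

For the lower bounds, let $t$ belong to $\mathcal S^\circ$ or $\mathcal E^\circ$, according as $\mathcal K$ is $\mathcal K_0$ or $\mathcal K_1$. If $t_{11}<1$, then $-\log(1-t)\in\mathcal K$, so $t\in\mathcal N$. If $t_{11}=1$, then $t_{10}=1$ or $t_{01}=1$. In that case $t\wedge(1-\epsilon)$ lies in the same set as $t$, and we let $\epsilon\to0$. The two alternatives are exclusive, because $1-e^{-(1+ab)}$ lies in $\mathcal E^\circ$ but not in $\mathcal S$.

*Proof of (iii).* Both $\mathcal S$ and $\mathcal E$ are convex relative-risk criteria. Conversely, it suffices to show that either property forces each $t\in\mathcal K\cap[0,1]^4$ into $\mathcal N$.

A relative-risk criterion contains $(1-e^{-\lambda t})/\lambda$, whose entries lie in $[0,1]$. This tends to $t$ as $\lambda\to0$.

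A convex criterion contains $\mathcal S$, since it contains 0 and the coefficients in (S.3) sum to $t_{11}\le1$. By concavity of $z\wedge1$, the mechanism $Z_n\wedge1$ is then null, with $Z_n$ as in the proof of Lemma S.5. The resulting total effect lies in $\mathcal N$ and tends to $t$. ∎

### S.5 *Proof of Theorem 4.1*

Label the nodes recursively. The nodes $A$ and $B$ are their own labels. A node whose parents all have the same label inherits that label. Any other node is its own label, and we write $\mathcal J$ for the set of these other nodes.

We claim that two nodes $P,Q$ with different labels are the ends of disjoint directed paths, one from $A$ and one from $B$. If not, Menger's theorem gives a single node $N$ that lies on every directed path from $\{A,B\}$ to $\{P,Q\}$. Say that $N$ *dominates* $V$ if it lies on every directed path from $\{A,B\}$ to $V$. If $N$ dominates $V\ne N$, then $V$ is neither $A$ nor $B$, and $N$ dominates every parent of $V$. By induction, every node dominated by $N$ has the same label as $N$. This applies to both $P$ and $Q$, which is a contradiction. The claim shows that every member of $\mathcal J$ is a junction.

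Fix a context $u$. Represent each node outside $\mathcal J\cup\{A,B\}$ as its conditional quantile function, given its parents, evaluated at an independent uniform variable. This is only a device for computing the distribution in each regime. Condition on all these uniform variables. By Condition 4.1(3), each such node becomes a non-decreasing function of the single node that is its label.

The parents of a node in $\mathcal J$ are now given by a map $\Phi$ of $A$, $B$ and the earlier members of $\mathcal J$. Each coordinate of $\Phi$ is a non-decreasing function of one argument. So $\Phi$ preserves $\vee$ and $\wedge$, and composition with $\Phi$ preserves each class $\mathcal H(\theta)$. The outcome $Y$ is a non-decreasing function of one member of $\mathcal J\cup\{A,B\}$, and so lies in $\mathcal H(1)$.

Under the hypothesis of (i), integrate out the members of $\mathcal J$ in reverse order, using Lemma S.2. Then average over the uniform variables, which preserves (S.1). It follows that the interventional risk $r_u(a,b)$ in context $u$ lies in $\mathcal H\{\prod_{V\in\mathcal J}(1-\rho_V)\}$, and hence in $\mathcal H(1-\rho)$.

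By Condition 4.2,

$$R_{ij}=E\{r_U(A_i,B_j)\},$$

where $U,A_0,A_1,B_0,B_1$ are independent. Here $U$ has its distribution given $C=c$, the variable $A_i$ has the distribution of $A$ given $(\alpha=i,C=c)$, and $B_j$ is defined similarly. Since $A_0<A_1$ and $B_0<B_1$, the table $R$ is an average of tables in $\mathcal K_\rho$. This proves (i). Part (ii) is the contrapositive of (i) with every $\rho_V=1$.

For (iii), suppose that no member of $\mathcal J$ has a superadditive direct-effect table for two single parents with different labels. Consider a table of (4.1) composed with $\Phi$. Every parent moved by $a$ has a different label from every parent moved by $b$. Moving these parents one at a time writes the contrast as a sum of contrasts for such pairs, so it is at most 0. The composed functions therefore lie in $\mathcal H(1)$, and the preceding argument gives $\Delta(R)\le0$. Hence a superadditive $R$ requires a superadditive pair of parents with different labels, and the claim supplies the two paths. ∎

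### S.6 *Proof of Theorem 4.2*

(i) Put $W_0\equiv1$. For $j=1,\dots,k$, give $W_j$ the mechanism

$$F_{\rho_j}(A,B,W_{j-1})/(1+\rho_j),$$

and let $Y=W_k$. This mechanism takes values in $[0,1]$, and its tables lie in $\mathcal K_{\rho_j}$ by Lemma S.6. Each $W_j$ has $A$ and $B$ as parents, so it is a junction. If $t$ and $t'$ are the total-effect tables of $W_{j-1}$ and $W_j$, direct calculation gives

$$(1+\rho_j)\,t'_{00}=t_{00},\qquad (1+\rho_j)(t'_{10}+t'_{01}-t'_{11})=(1-\rho_j)(t_{10}+t_{01}-t_{11}).$$

Now $1-\mathrm{RERI}=(t_{10}+t_{01}-t_{11})/t_{00}$. This equals 1 for $W_0$ and is multiplied by $1-\rho_j$ at step $j$.

(ii) Call $\gamma>0$ *attainable* if, for some $c>0$, the table $c(1+\gamma\,ab)$ is a limit of total effects of the diagrams in question. A single mechanism shows that $\rho$ is attainable.

Suppose that $\gamma$ is attainable, with constant $c$. Take many independent copies of an approximating diagram, all with inputs $A$ and $B$. Let $Z$ be $\rho/c$ times the proportion of their outputs that equal 1. Give a new outcome the mechanism $G_\rho(Z)/G_\rho(\rho/c)$, whose tables lie in $\mathcal K_\rho$ by Lemma S.6. As the approximation improves and the number of copies grows, $Z$ tends in probability to $\rho(1+\gamma\,ab)$. The total effect therefore tends to $(1+\rho\gamma\,ab)/G_\rho(\rho/c)$. So $\rho\gamma$ is attainable, and hence so is every power of $\rho$. This gives arbitrarily large RERI.

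Finally, the mechanisms $w\mapsto c'w$, for $c'\in[0,1]$, and the maximum have their tables in $\mathcal K_0$. Using them as in Lemma S.4 yields total effects approaching $1-\exp\{-\lambda(1+\gamma\,ab)\}$, for any $\lambda>0$ and any attainable $\gamma$. With $\lambda=\gamma^{-1/2}$ and $\gamma\to\infty$, this table tends to $ab$. ∎

## REFERENCES

AHLSWEDE, R. AND DAYKIN, D. E. (1978). An inequality for the weights of two families of sets, their unions and intersections. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete* **43**, 183–185.

BERZUINI, C. AND DAWID, A. P. (2013). Deep determinism and the assessment of mechanistic interaction. *Biostatistics* **14**, 502–513.

BERZUINI, C. AND DAWID, A. P. (2016). Stochastic mechanistic interaction. *Biometrika* **103**, 89–102.

BLISS, C. I. (1939). The toxicity of poisons applied jointly. *Annals of Applied Biology* **26**, 585–615.

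CHEN, W. (2026). The local-to-global AD-k conjecture is resolved. arXiv:2609.16663.

CHEN, W., LI, Q., SHAN, X., SUN, X. AND ZHANG, J. (2018). Higher order monotonicity and submodularity of influence in social networks: from local to global. arXiv:1803.00666.

CLAYTON, D. G. (2009). Prediction and interaction in complex disease genetics: experience in type 1 diabetes. *PLoS Genetics* **5**, e1000540.

DAWID, A. P. (2002). Influence diagrams for causal modelling and inference. *International Statistical Review* **70**, 161–189.

GREENLAND, S. AND POOLE, C. (1988). Invariants and noninvariants in the concept of interdependent effects. *Scandinavian Journal of Work, Environment and Health* **14**, 125–129.

KEMPE, D., KLEINBERG, J. AND TARDOS, É. (2003). Maximizing the spread of influence through a social network. *Proceedings of the Ninth ACM SIGKDD International Conference on Knowledge Discovery and Data Mining*, pp. 137–146.

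MOSSEL, E. AND ROCH, S. (2010). Submodularity of influence in social networks: from local to global. *SIAM Journal on Computing* **39**, 2176–2188.

POST, E. L. (1941). *The Two-Valued Iterative Systems of Mathematical Logic*. Princeton: Princeton University Press.

RAMSAHAI, R. R. (2013). Probabilistic causality and detecting collections of interdependence patterns. *Journal of the Royal Statistical Society, Series B* **75**, 705–723.

ROTHMAN, K. J. (1976). Causes. *American Journal of Epidemiology* **104**, 587–592.

SCHOENEBECK, G. AND TAO, B. (2017). Beyond worst-case (in)approximability of nonsubmodular influence maximization. arXiv:1710.02827.

THOMPSON, W. D. (1991). Effect modification and the limits of biological inference from epidemiologic data. *Journal of Clinical Epidemiology* **44**, 221–232.

VAN DEN BERG, J. AND KAHN, J. (2001). A correlation inequality for connection events in percolation. *Annals of Probability* **29**, 123–126.

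VANDERWEELE, T. J. (2010). Epistatic interactions. *Statistical Applications in Genetics and Molecular Biology* **9**, Article 1.

VANDERWEELE, T. J. AND RICHARDSON, T. S. (2012). General theory for interactions in sufficient cause models with dichotomous exposures. *Annals of Statistics* **40**, 2128–2161.

VANDERWEELE, T. J. AND ROBINS, J. M. (2008). Empirical and counterfactual conditions for sufficient cause interactions. *Biometrika* **95**, 49–61.

VANDERWEELE, T. J. AND ROBINS, J. M. (2012). Stochastic counterfactuals and stochastic sufficient causes. *Statistica Sinica* **22**, 379–392.

VON NEUMANN, J. (1956). Probabilistic logics and the synthesis of reliable organisms from unreliable components. In: Shannon, C. E. and McCarthy, J. (editors), *Automata Studies*. Princeton: Princeton University Press, pp. 43–98.
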